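# A SHORT PROOF OF THE ERROR BOUND FOR ROBUST LOW-TUBAL-RANK TENSOR COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-tubal-rank tensor can be estimated from noisy, incomplete and sparsely corrupted entries by a convex program, whose error was bounded by Wang, Song, Wu, Lai and Jin. Existing proofs of such bounds rely on peeling and on concentration inequalities for empirical processes. This paper gives a short proof that uses neither and treats element sparse and slice sparse corruptions together. The penalty is subtracted inside the supremum of the empirical process. The supremum then has such a small mean that Markov's inequality suffices. Beyond elementary facts, only the Golden–Thompson inequality is used. The published statement needs three corrections, and explicit examples show that each is necessary.

***Index Terms***— robust tensor completion, tubal nuclear norm, error bound, contraction principle

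## 1. INTRODUCTION

Multi-way data are often incomplete, noisy and corrupted at once. Wang et al. [1] recover such data by penalizing a slice-weighted tubal nuclear norm (SwTNN) together with a sparsity norm. Their main result, [1, Theorem 1], is a non-asymptotic upper bound on the estimation error. They omit the proof and state that it follows [2] and the robust matrix completion analysis of Klopp, Lounici and Tsybakov [3].

That line of argument goes back to [4, 5]. It first confines the error to a restricted set. It then proves restricted strong convexity by peeling the set into shells and applying symmetrization, contraction and a concentration inequality on each shell. The later treatments we know keep this structure. Thompson [6] uses Bousquet's inequality and a cone, and Liu and Weng [7], following [8], peel by the nuclear and entrywise norms.

In this paper, we replace that machinery by one expectation bound (Lemma 4), which handles the sampling, the noise and both components over the whole feasible set. The theorem then follows by adding three inequalities. No lemma of [1] is used. The minimax lower bound of [1] is a separate result and is not discussed.

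## 2. PRELIMINARIES

### 2.1. Notations

Tensors are real and of size $d_1\times d_2\times d_3$, with $d_1\ge d_2\ge2$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ the nuclear norm. We write $a\vee b=\max\{a,b\}$ and $x_+=x\vee0$. Table 1 collects the other symbols.

**Table 1**: Symbols

| Symbol | Meaning |
|---|---|
| $D,\ \tilde d,\ \ell$ | $d_1d_2d_3,\ \ (d_1+d_2)d_3,\ \ \log\tilde d$ |
| $\widetilde{\mathcal T}_k$ | $k$-th frontal slice of the unnormalized discrete Fourier transform of $\mathcal T$ along mode 3 |
| $\Vert\mathcal T\Vert_1,\ \Vert\mathcal T\Vert_{\rm F},\ \Vert\mathcal T\Vert_\infty$ | entrywise norms |
| $\Vert\mathcal T\Vert_{\text{slice},1}$ | $\sum_j\Vert\mathcal T(:,j,:)\Vert_{\rm F}$ |
| $w_k,\ \kappa$ | positive weights, and their ratio $w_{\max}/w_{\min}$ |
| $\epsilon_i$ | uniform random signs, independent of each other and of the data |

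Note that $\ell>1$ and $4D\le\tilde d^2$.

### 2.2. Tubal Rank and SwTNN

**Definition 1 (Tubal rank, SwTNN [1])** *In the Fourier domain, the tubal rank and the SwTNN are*
$$r_t(\mathcal T)=\max_k\operatorname{rank}\widetilde{\mathcal T}_k,\qquad \|\mathcal T\|_{w\star}=\frac1{d_3}\sum_kw_k\|\widetilde{\mathcal T}_k\|_*.$$
*With unit weights the norm is written $\|\mathcal T\|_\star$.*

We will use
$$\langle\mathcal G,\mathcal T\rangle\le\max_k\|\widetilde{\mathcal G}_k\|\,\|\mathcal T\|_\star,\qquad \|\mathcal T\|_\star\le\|\mathcal T\|_{\text{slice},1}\le\|\mathcal T\|_1.\tag{1}$$
The first inequality follows from Parseval's identity and matrix duality. For the second, bound each nuclear norm by the sum of the column norms. Then use $d_3^{-1}\sum_k\|\widetilde{\mathcal T}_k(:,j)\|_2\le\|\mathcal T(:,j,:)\|_{\rm F}$, which holds by Cauchy–Schwarz and Parseval.

**Lemma 1 (Rank splitting [9])** *If $r_t(\mathcal L)=r$, then for every $\mathcal A$,*
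$$\|\mathcal L\|_{w\star}-\|\mathcal L+\mathcal A\|_{w\star}\le w_{\max}\sqrt{8r}\,\|\mathcal A\|_{\rm F}-\|\mathcal A\|_{w\star}.$$

*Proof.* Fix $k$ and put $L=\widetilde{\mathcal L}_k$, $A=\widetilde{\mathcal A}_k$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the kernels of $L^{\rm H}$ and $L$. Set $A''=\Pi_1A\Pi_2$ and $A'=A-A''$. Then $\operatorname{rank}A'\le2r$, $\|A'\|_{\rm F}\le\|A\|_{\rm F}$ and $\|L+A''\|_*=\|L\|_*+\|A''\|_*$. Hence
$$\|L+A\|_*\ge\|L\|_*+\|A\|_*-2\|A'\|_*\ge\|L\|_*+\|A\|_*-\sqrt{8r}\,\|A\|_{\rm F}.$$
Multiply by $w_k/d_3$, sum over $k$, and use $d_3^{-1}\sum_k\|\widetilde{\mathcal A}_k\|_{\rm F}\le\|\mathcal A\|_{\rm F}$. ∎

### 2.3. Two Classical Inequalities

The Golden–Thompson inequality [10, Section IX.3] states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for Hermitian matrices $X,Y$. We also need the contraction principle with an additive term.

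**Lemma 2 (Contraction [11, 12])** *Let $h,t_1,\dots,t_n$ be bounded real functions on a set, and let $f_i$ be $\eta_i$-Lipschitz on the range of $t_i$. Then*
$$\mathbb E\sup_u\Big\{h(u)+\sum_i\epsilon_if_i(t_i(u))\Big\}\le\mathbb E\sup_u\Big\{h(u)+\sum_i\epsilon_i\eta_it_i(u)\Big\}.$$

*Proof.* For $n=1$, twice the left side is
$$\sup_{u,u'}\{h(u)+h(u')+f_1(t_1(u))-f_1(t_1(u'))\}\le\sup_{u,u'}\{h(u)+h(u')+\eta_1|t_1(u)-t_1(u')|\}.$$
By symmetry in $u,u'$ the absolute value can be dropped, which gives twice the right side. For general $n$, replace one term at a time, conditioning on the other signs and absorbing their terms into $h$. ∎

## 3. ROBUST TENSOR COMPLETION

### 3.1. The Observation Model

The signal $\mathcal L^*$ has tubal rank $r$, the corruption $\mathcal S^*$ has support $\Theta_s$, and $\|\mathcal L^*\|_\infty\vee\|\mathcal S^*\|_\infty\le\alpha$ for a known $\alpha>0$. There are two settings.

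- In the *element* setting, $R=\|\cdot\|_1$ and $\gamma$ is the fraction of non-zero entries of $\mathcal S^*$.
- In the *slice* setting, $R=\|\cdot\|_{\text{slice},1}$ and $\gamma$ is the fraction of non-zero lateral slices $\mathcal S^*(:,j,:)$.

The data are
$$y_i=\langle\mathcal L^*+\mathcal S^*,\mathcal X_i\rangle+\xi_i,\qquad i=1,\dots,N=N_L+N_S.$$
Each $\mathcal X_i$ is the indicator tensor of one position. The $\xi_i$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$, and are independent of the positions. We number the uncorrupted observations first.

**Assumption 1 (Sampling [1])**

(I) The last $N_S$ positions lie in $\Theta_s$ and cover it, possibly with repetitions.

(II) The first $N_L$ positions are i.i.d. uniform on the complement $\Theta_s^\perp$.

In both settings, $|\Theta_s|\le N_S$ and $|\Theta_s|\le\gamma D$.

### 3.2. Problem Formulation

The estimator $(\hat{\mathcal L},\hat{\mathcal S})$ is any minimizer of
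$$F(\mathcal L,\mathcal S)=\frac12\sum_{i=1}^N\big(y_i-\langle\mathcal L+\mathcal S,\mathcal X_i\rangle\big)^2+P(\mathcal L,\mathcal S),\qquad P(\mathcal L,\mathcal S)=\lambda_\iota\|\mathcal L\|_{w\star}+\lambda_sR(\mathcal S),$$
subject to $\|\mathcal L\|_\infty\vee\|\mathcal S\|_\infty\le\alpha$. Its squared error is $\Delta^2=\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2+\|\hat{\mathcal S}-\mathcal S^*\|_{\rm F}^2$.

## 4. STATISTICAL PERFORMANCE

Put $K=\sigma\vee\alpha$. The regularization parameters are those of [1]:
$$\lambda_\iota=\frac{c_2K}{w_{\min}}\sqrt{\frac{N\ell}{d_2}},\qquad
\lambda_s=\begin{cases}c_3K\ell&\text{(element setting)},\\ c_4K\sqrt{N\ell/d_2}&\text{(slice setting)}.\end{cases}\tag{2}$$

**Theorem 1 (Upper bounds on the estimation error)** *Let $c_2,c_3,c_4\ge240$, and let $c$ be the largest of them. If $d_2\ell\le N_L\le D\ell$, then in either setting, with probability at least $1-11/\tilde d$,*
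$$\Delta^2/D\le65c^2(\boldsymbol E_L+\boldsymbol E_S),\tag{3}$$
*where*
$$\boldsymbol E_L=K^2\kappa^2\,\frac{rd_1d_3\ell}{N_L},\qquad \boldsymbol E_S=K^2\,\frac{N_S\ell}{N_L}+\alpha^2\gamma.$$

**Remark 1 (Relation to the published statement)** The condition $N_L\ge d_2\ell$ is weaker than the condition $N_L\ge c_1d_1d_3\ell\log^2d_2$ of [1], for any $c_1\ge3$. The three other differences are corrections, and Section 5 shows that the theorem is false if any one of them is omitted.

(I) In [1], $\boldsymbol E_L$ is printed with $\kappa$ in place of $\kappa^2$.

(II) In [1], $\boldsymbol E_S$ is printed without the factor $K^2$.

(III) In [1], the observations are called partial, but no upper limit on their number is stated. Our limit includes the whole range $N\le D$, which is the range assumed in [3].

For fixed $\sigma,\alpha$ and weights, as in [1, Eq. (6)], items (I) and (II) affect only the constant. Indeed, (3) gives the printed inequality verbatim with $C=65c^2(\kappa\vee K^2)$.

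### 4.1. Normalization

Write $n=N_L$ and $m=N_S$. Dividing the tensors, the data, $\sigma$ and $\alpha$ by $K$ divides the parameters (2) and the minimizers by $K$, and both sides of (3) by $K^2$. So we take $K=1$.

Since $\Delta^2/D\le8\alpha^2$ always holds, (3) is trivial if $\gamma>1/2$ or $m>n$. For the rest of this section we therefore assume
$$\sigma\vee\alpha=1,\qquad N\le2n,\qquad|\Theta_s^\perp|\ge D/2.$$

### 4.2. The Penalty Absorbs the Fluctuations

We first treat a linear function of the sample, by the trace method of Ahlswede and Winter [13].

**Lemma 3** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d., symmetric and independent of the positions, with $\mathbb E\cosh(\zeta_1/5)\le2$. Put $\mathcal G=\sum_{i\le n}\zeta_i\mathcal X_i$. There is a random variable $W\ge0$ with $\mathbb EW\le5\tilde d^{-3}$ such that, for all $\mathcal A,\mathcal B$,*
$$\langle\mathcal G,\mathcal A+\mathcal B\rangle\le\tfrac14P(\mathcal A,\mathcal B)+W\big(\|\mathcal A\|_\star+R(\mathcal B)\big).$$

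*Proof.* Each Fourier slice of $\mathcal G$, and each entry of $\mathcal G$ viewed as a $1\times1$ matrix, has the form $G=\sum_i\zeta_iU_i$. Here the $U_i$ are i.i.d. and have at most one non-zero entry, of modulus 1. Every position is drawn with probability at most $2/D$. So a given row or column of $U_i$ is non-zero with probability at most $v/n$, where $v=2n/d_2$ for a Fourier slice and $v=2\ell$ for an entry. In both cases $\theta=\sqrt{\ell/v}$ lies in $[1/\tilde d,1]$. Define
$$H_i=\begin{pmatrix}0&U_i\\U_i^{\rm H}&0\end{pmatrix},\qquad Y_i=\theta\zeta_iH_i/5.$$
These matrices have order at most $\tilde d$. The matrix $H_i^2$ is diagonal with entries in $\{0,1\}$, and $\mathbb EH_i^2\preceq(v/n)I$. By the symmetry of $\zeta_i$ and the inequality $\cosh(\theta x)-1\le\theta^2(\cosh x-1)$,
$$\mathbb Ee^{Y_i}=I+\mathbb E[\cosh(\theta\zeta_i/5)-1]\,\mathbb EH_i^2\preceq(1+\ell/n)I.$$
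The largest eigenvalue of $\sum_iY_i$ is $\theta\|G\|/5$. Removing one summand at a time by Golden–Thompson and independence gives
$$\mathbb Ee^{\theta\|G\|/5}\le\mathbb E\operatorname{tr}e^{\sum_iY_i}\le\tilde d\,(1+\ell/n)^n\le\tilde d^2.$$
As $x_+\le e^x$, we get $\mathbb E(\theta\|G\|/5-8\ell)_+\le\tilde d^{-6}$. Multiplying by $5/\theta\le5\tilde d$ yields
$$\mathbb E\big(\|G\|-40\sqrt{v\ell}\big)_+\le5\tilde d^{-5}.$$

Let $W$ be the sum of these positive parts over the $d_3+D\le\tilde d^2$ Fourier slices and entries. Then $\mathbb EW\le5\tilde d^{-3}$. By (1), Hölder's inequality and $40\sqrt2<60$, every $\mathcal T$ satisfies
$$\langle\mathcal G,\mathcal T\rangle\le\big(60\sqrt{n\ell/d_2}+W\big)\|\mathcal T\|_\star,\qquad\langle\mathcal G,\mathcal T\rangle\le(60\ell+W)\|\mathcal T\|_1.$$
Apply the first bound to $\mathcal A$, noting that $w_{\min}\|\mathcal A\|_\star\le\|\mathcal A\|_{w\star}$. For $\mathcal B$, use the second bound in the element setting. In the slice setting use the first, with $\|\mathcal B\|_\star\le R(\mathcal B)$. The claim follows from (2), since $c_2,c_3,c_4\ge4\cdot60$. ∎

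We now pass to the loss itself. Let $f_i(t)=t^2/2-\xi_it$. The excess loss on the uncorrupted observations and its mean are
$$Q(\mathcal M)=\sum_{i\le n}f_i(\langle\mathcal M,\mathcal X_i\rangle),\qquad\bar Q(\mathcal M)=\frac n{2|\Theta_s^\perp|}\sum_{e\in\Theta_s^\perp}\mathcal M_e^2.$$
All suprema below run over the box $\|\mathcal A\|_\infty\vee\|\mathcal B\|_\infty\le2\alpha$. We abbreviate $\mathcal M=\mathcal A+\mathcal B$ and $P=P(\mathcal A,\mathcal B)$.

**Lemma 4 (Penalized deviation)** *The variable $Z=\sup\{\bar Q(\mathcal M)-Q(\mathcal M)-\frac12P\}$ satisfies*
$$\mathbb P(Z>1)\le\mathbb EZ\le10/\tilde d.$$

*Proof.* Taking $\mathcal A=\mathcal B=0$ shows that $Z\ge0$, so the first inequality is Markov's.

Let $Q'$ be built from an independent copy of the sample. By Jensen's inequality, $\mathbb EZ\le\mathbb E\sup\{Q'(\mathcal M)-Q(\mathcal M)-\frac12P\}$. Exchanging an observation with its copy preserves the joint law, so the $i$-th term of $Q'-Q$ may be multiplied by $\epsilon_i$. Splitting the supremum, and the penalty, between the two samples gives
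$$\mathbb EZ\le2\,\mathbb E\sup\Big\{\sum_{i\le n}\epsilon_if_i(\langle\mathcal M,\mathcal X_i\rangle)-\tfrac14P\Big\}.$$
On $[-4,4]$ the function $f_i$ is $(|\xi_i|+4)$-Lipschitz. Lemma 2, applied conditionally on the sample with $h=-P/4$, gives
$$\mathbb EZ\le2\,\mathbb E\sup\Big\{\Big\langle\sum_{i\le n}\zeta_i\mathcal X_i,\mathcal M\Big\rangle-\tfrac14P\Big\},\qquad\zeta_i=\epsilon_i(|\xi_i|+4).$$
By convexity, $\mathbb E\cosh(\zeta_i/5)\le\frac15e^{\sigma^2/2}+\frac45\cosh1<2$, so Lemma 3 applies. On the box, $\|\mathcal A\|_\star+R(\mathcal B)\le4D\le\tilde d^2$ by (1). Hence $\mathbb EZ\le2\tilde d^2\,\mathbb EW\le10/\tilde d$. ∎

### 4.3. Proof of Theorem 1

The pair $\mathcal A=\hat{\mathcal L}-\mathcal L^*$, $\mathcal B=\hat{\mathcal S}-\mathcal S^*$ lies in the box. We have $\mathbb P(\xi_i^2>8\ell)\le2\tilde d^{-4}$ and $m\le n\le D\ell\le\tilde d^3/4$. By Lemma 4 and a union bound, with probability at least $1-11/\tilde d$ we have $\xi_i^2\le8\ell$ for all $i>n$, and
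$$\bar Q(\mathcal M)\le Q(\mathcal M)+\tfrac12P+1.\tag{4}$$
We work on this event.

*Optimality.* The inequality $F(\hat{\mathcal L},\hat{\mathcal S})\le F(\mathcal L^*,\mathcal S^*)$ reads
$$\sum_{i\le N}f_i(\langle\mathcal M,\mathcal X_i\rangle)\le P(\mathcal L^*,\mathcal S^*)-P(\hat{\mathcal L},\hat{\mathcal S}).$$
Each corrupted term on the left is at least $-\xi_i^2/2\ge-4\ell$. On the right, use Lemma 1 and $R(\hat{\mathcal S})\ge R(\mathcal B)-R(\mathcal S^*)$. With $\beta=\sqrt{8r}\,w_{\max}\lambda_\iota$, this gives
$$Q(\mathcal M)+P\le\beta\Delta+2\lambda_sR(\mathcal S^*)+4m\ell.\tag{5}$$

*Separation.* We have $\Delta^2=\|\mathcal M\|_{\rm F}^2-2\langle\mathcal A,\mathcal B\rangle$, and the entries in $\Theta_s$ contribute at most $16\alpha^2\gamma D$ to $\|\mathcal M\|_{\rm F}^2$. As in [14], the box controls the cross term:
$$|\langle\mathcal A,\mathcal B\rangle|\le2\|\mathcal B\|_1\le2\sqrt{d_1d_3}\,\|\mathcal B\|_{\text{slice},1}.$$
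The hypothesis $n/D\le\ell$ also gives $(n/D)\sqrt{d_1d_3}\le\sqrt{n\ell/d_2}$. So $\frac nD|\langle\mathcal A,\mathcal B\rangle|\le\frac12\lambda_sR(\mathcal B)$ in both settings, and
$$\frac n{2D}\Delta^2\le\bar Q(\mathcal M)+\tfrac12P+8n\alpha^2\gamma.\tag{6}$$

*Summation.* Add (4), (5) and (6). The terms $Q$, $\bar Q$ and $P$ cancel, leaving
$$\frac n{2D}\Delta^2\le\beta\Delta+2\lambda_sR(\mathcal S^*)+8n\boldsymbol E_S+1.$$
Since $N\le2n$,
$$\beta\Delta\le\frac n{4D}\Delta^2+\frac Dn\beta^2\le\frac n{4D}\Delta^2+16c^2n\boldsymbol E_L.$$
In the element setting, $R(\mathcal S^*)\le m$, so $\lambda_sR(\mathcal S^*)\le cm\ell\le cn\boldsymbol E_S$. In the slice setting, Cauchy–Schwarz gives $R(\mathcal S^*)\le\sqrt{\gamma d_2}\,\|\mathcal S^*\|_{\rm F}\le\alpha\sqrt{\gamma d_2m}$, so $\lambda_sR(\mathcal S^*)\le c\sqrt{2(m\ell)(n\alpha^2\gamma)}\le cn\boldsymbol E_S$. Therefore
$$\frac{\Delta^2}{4D}\le16c^2\boldsymbol E_L+(2c+8)\boldsymbol E_S+\frac1n.$$
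Unless $r=m=0$, we have $1/n\le\boldsymbol E_L+\boldsymbol E_S$, and (3) follows.

If $r=m=0$, then $\mathcal L^*=\mathcal S^*=0$, and optimality alone gives $P\le-Q(\mathcal M)\le\langle\sum_i\xi_i\mathcal X_i,\mathcal M\rangle$. Apply Lemma 3 with $\zeta_i=\xi_i$. Since $\|\mathcal A\|_\star+R(\mathcal B)\le P/240$, we get $P\le(\frac14+\frac W{240})P$. Thus $\Delta=0$ on the event $W\le1$, whose probability is at least $1-5\tilde d^{-3}$. ∎

**Remark 2 (Connection with previous works)**

(I) The closest analysis is [3]. It controls three random matrices, bounds the sparse estimate off its true support separately, and proves restricted strong convexity by peeling. Here one random tensor carries both the noise and the sampling, and no restricted set appears.

(II) Symmetrization and contraction are already used in [3, 4, 5], shell by shell. Keeping a negative term inside the supremum is an idea from aggregation and offset Rademacher complexity [15, 16, 17] and from adaptive online learning [18]. The step taken here is to use the estimator's own penalty as that term. After contraction the supremum vanishes unless a dual norm is atypically large, which is why a first moment is enough.

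(III) The trace method in Lemma 3 was applied to matrix completion in [19, 20].

## 5. NECESSITY OF THE CORRECTIONS

One family of examples justifies all three items of Remark 1. Fix any positive constants $c_1,\dots,c_4$ and any constant $C$ in front of the error bound. Take $\sigma=0$, $d_1=d_2=d$ large, $d_3=2$ and $(w_1,w_2)=(\kappa,1)$. Let $\mathcal L^*$ equal $\alpha$ on $b$ lateral slices and $0$ elsewhere. Then $\widetilde{\mathcal L}^*_2=0$, $r=1$ and $\|\widetilde{\mathcal L}^*_1\|_{\rm F}=2\alpha\sqrt{db}$.

Suppose that some feasible $\mathcal S$ satisfies
$$F(0,\mathcal S)\le\tfrac12\lambda_\iota\kappa\alpha\sqrt{db}=\tfrac12c_2\kappa\alpha^2\sqrt{Nb\ell}.\tag{7}$$
Since $\lambda_\iota\|\hat{\mathcal L}\|_{w\star}\le F(0,\mathcal S)$, the first Fourier slice of $\hat{\mathcal L}$ has nuclear norm, and hence Frobenius norm, at most $\alpha\sqrt{db}$. Parseval's identity then gives
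$$\Delta^2/D\ge\alpha^2b/(4d).$$
Each case below meets the sample size condition of [1], and (7) holds for every realization of the sample.

(I) *The factor $\kappa^2$.* Let $b=d$, $\alpha=1$, $\mathcal S^*=0$, $N=D$ and $\kappa=\sqrt d$. Then $F(0,0)=d^2$ satisfies (7), so $\Delta^2/D\ge1/4$. With $\kappa^p$ in place of $\kappa^2$, the bound would be $Cd^{p/2-1}\ell$, which tends to $0$ for every $p<2$.

(II) *The factor $K^2$.* Let $d$ be a square, $b=d$, $\kappa=1$, $\alpha=\sqrt d$, $N=D$ and $N_L=d^{3/2}$. Let $\mathcal S^*$ have a single non-zero entry, equal to $-\alpha$. Then $F(0,0)=\alpha^2d^{3/2}/2$ satisfies (7), so $\Delta^2/D\ge d/4$. Without $K^2$ in $\boldsymbol E_S$, the bound would be $O(\sqrt d\,\ell)$.

(III) *The upper limit on $N_L$.* Let $b=1$, $\alpha=1$, $\mathcal S^*=0$ and $N=tD\ell$. The pair $(0,\mathcal L^*)$ fits the data exactly.

- In the element setting, $F(0,\mathcal L^*)=c_3\sqrt{2N\ell/t}$, so (7) holds with $\kappa=1$ once $\sqrt t\ge3c_3/c_2$.
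- In the slice setting, $F(0,\mathcal L^*)=c_4\sqrt{2N\ell}$, so (7) holds with $\kappa=1\vee(3c_4/c_2)$.

In both settings $\Delta^2/D\ge1/(4d)$, while the bound equals $C\kappa^2/(td)$. It therefore fails once $t$ exceeds a constant, so the limit $N_L\le D\ell$ has the best possible order.

## 6. CONCLUSION

The error bound of [1], in its corrected form, has been proved for both corruption models, with explicit constants and a weaker lower limit on the sample size. Keeping the penalty inside the supremum reduces the probabilistic work to one symmetrization, one contraction and one exponential moment.
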